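# Inverse problems with non-compact operators and amenability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deconvolution in Gaussian white noise on a non-compact, unimodular, second countable locally compact group. The Spectral Theorem suggests that the minimax risk per unit volume on an ellipsoid is given by Pinsker's formula, with the Plancherel measure in place of the counting measure. We prove that this holds in the limit along a sequence of windows, for all convolutions, invariant ellipsoids and fixed noise levels, if and only if the windows form a Følner sequence. The formula therefore characterizes amenable groups. Without amenability it can be wrong even about consistency. Every countable non-amenable group has a convolution which annihilates all but an arbitrarily small part of the spectrum, although signals with known finite support are recovered with risk $O(\varepsilon^2)$ per site, uniformly in the support. On a regular tree of degree at least three, the same bound holds for every injective isotropic convolution.

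*MSC:* 62G05; 62C20; 43A07

*Keywords:* Inverse problems; Exact minimax constant; Oracle inequalities; Amenable groups

## 1. Introduction

In a statistical inverse problem one estimates $f$ from

$$Y=Af+\varepsilon\xi, \tag{1}$$

where $A$ is a known bounded operator between Hilbert spaces, $\xi$ is a Gaussian white noise and $\varepsilon>0$. When $A$ is compact, its singular value decomposition reduces (1) to a sequence model. Under regularity conditions, the exact minimax constant on ellipsoids is then known (Pinsker, 1980) and can be attained adaptively (Cavalier et al., 2002; Cavalier and Tsybakov, 2002).

Cavalier (2006) asked whether compactness is needed. He proposed to treat a general operator through the Spectral Theorem, which represents $(A^*A)^{1/2}$ as multiplication by a function $b$ on some $L^2(S,\mu)$. If $\theta$ is the image of $f$ and $\sigma=1/b$, the risk assigned to a filter $\lambda$ is

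$$\int_S|1-\lambda|^2|\theta|^2\,d\mu+\varepsilon^2\int_S\sigma^2|\lambda|^2\,d\mu . \tag{2}$$

His leading example is convolution on $\mathbb R$. Related approaches appear in Mair and Ruymgaart (1996), Bissantz et al. (2007) and Mathé et al. (2019).

Formula (2) needs a normalization, since filtered white noise on $\mathbb R$ is stationary and has infinite energy. For a convolution on a unimodular group, with $\mu$ the Plancherel measure, the second term of (2) is exactly the variance per unit volume. The question of Cavalier thus takes a precise form: is the minimax value of (2) the true minimax risk per unit volume?

We show that the answer is positive for all invariant problems if and only if the group is amenable. The limit is taken along growing windows, with $\varepsilon$ fixed. In the amenable case there is no condition on the degree of ill-posedness, and the operator need not commute with the ellipsoid. The constant is also attained adaptively on any norm-separable family of ellipsoids satisfying a source condition. No ordering of the spectrum is used, although Cavalier (2006) pointed to the lack of one as an obstacle.

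Our main results concern non-amenable groups. On each countable one, we construct operators for which (2) predicts that no estimator improves on zero, whatever $\varepsilon$. Yet least squares has risk $O(\varepsilon^2)$ per site on every known finite support. Similar behaviour occurs for ordinary operators on trees and on the hyperbolic plane, where density deconvolution was studied by Huckemann et al. (2010).

The positive results combine familiar tools: Pinsker's Gaussian priors, the duality of robust Wiener filtering (Kassam and Poor, 1985), Følner approximation of traces (Bédos, 1997) and sample cloning (Nemirovski, 2000). On the line, with a weighted noise, exact asymptotics were obtained by Ermakov (2003). Amenability is known in statistics through the Hunt–Stein theorem (Bondar and Milnes, 1981) and through local algorithms (El Alaoui and Montanari, 2021). The closest precedent of our constructions is algebraic. Bartholdi (2019) found, on every non-amenable group and over a suitable field, a convolution with fewer outputs than inputs which is injective on finitely supported signals. That theorem gives no stability under noise, which is the issue here.

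Section 2 describes the model and treats Følner windows. Section 3 proves the converse and contains the constructions on countable groups. Section 4 deals with $\mathbb R^d$, regular trees and the hyperbolic plane.

## 2. Model

Let $G$ be a non-compact, unimodular, second countable locally compact group, with Haar measure $|\cdot|$. On a countable group we use the counting measure. Put $H_N=L^2(G;\mathbb R^N)$. An operator $H_N\to H_M$ is *invariant* if it is bounded and commutes with left translations.

A *window* is a measurable set $F$ with $0<|F|<\infty$. We also write $1_F$ for multiplication by its indicator. Windows $F_n$ form a *Følner sequence* if

$$|F_n\triangle F_ng|/|F_n|\to0\quad\text{for every }g\in G .$$

Such a sequence exists if and only if $G$ is amenable (Paterson, 1988). Since $\int|F\cap Fg|\,dg=|F|^2$, Fatou's lemma shows that a Følner sequence satisfies $|F_n|\to\infty$.

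For a square integrable matrix-valued kernel $k$, define the *filter* $T=T_k$ by

$$T_kf(x)=\int_G k(g)f(xg)\,dg,\qquad \|T_k\|_2^2=\int_G|k(g)|^2\,dg,$$

where $|k(g)|$ is the Frobenius norm. A filter maps $L^2$ continuously into $L^\infty$, but need not be bounded on $L^2$. We keep $\|\cdot\|$ for the $L^2$ norm and the operator norm. Computing Hilbert–Schmidt norms from kernels gives

$$\|1_FT\|_{HS}^2=|F|\,\|T\|_2^2,\qquad \|1_FT-T1_F\|_{HS}^2=\int|k(g)|^2\,|F\triangle Fg|\,dg . \tag{3}$$

If $X$ is invariant, then $TX$ is the filter whose rows are the images under $X^*$ of the rows of $k$. Hence $\|TX\|_2\le\|T\|_2\|X\|$. If $T$ is bounded, unimodularity gives $\|T^*\|_2=\|T\|_2$, and so $\|XT\|_2\le\|X\|\|T\|_2$ as well. The *Plancherel trace* $\tau$ is given by $\tau(T^*T)=\|T\|_2^2$. For an abelian group it is the integral of the Fourier multiplier against the Plancherel measure.

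Consider the model (1) with an invariant operator $A:H_N\to H_M$. The ellipsoid is described by a second invariant operator $B$ on $H_N$. The minimax risk per unit volume is

$$\mathcal R(F)=\inf_{\hat f}\ \sup_{f=Bu,\ \|u\|^2\le|F|}\ \frac1{|F|}\,\mathbf E_f\|\hat f-1_Ff\|^2 .$$

Let $\mathcal R_0(F)$ be the same quantity when $u$ is also required to vanish outside $F$. For $B=I$, this is the problem of estimating a signal supported by $F$ whose mean square on $F$ is at most one.

The value suggested by (2) is

$$P=P(A,B,\varepsilon)=\inf_T\big\{\|B-TAB\|^2+\varepsilon^2\|T\|_2^2\big\}. \tag{4}$$

The infimum is over all filters, and the first term is infinite unless $TAB$ is bounded. On $\mathbb R^d$ this is Pinsker's formula (see Example 1).

We first need a dual form of (4). For a bounded filter $W:H_{N'}\to H_N$, with $N'$ arbitrary, put

$$U=BW,\qquad V=ABW,\qquad C=U(I+\varepsilon^{-2}V^*V)^{-1},\qquad \mathcal B(W)=\langle U,C\rangle_2 .$$

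Then $\mathcal B(W)=\|C\|_2^2+\varepsilon^{-2}\|CV^*\|_2^2$.

**Lemma 1.** *We have $P=\sup\{\mathcal B(W):\|W\|_2\le1\}$. In particular, whenever $\|W\|_2\le 1$,*

$$P\ge\frac{\|BW\|_2^2}{1+\varepsilon^{-2}\|ABW\|^2}. \tag{5}$$

**Proof.** Let $\Psi(T,W)=\|U-TV\|_2^2+\varepsilon^2\|T\|_2^2$. The filter $T=\varepsilon^{-2}CV^*$ satisfies $U-TV=C$ and solves the normal equation $(U-TV)V^*=\varepsilon^2T$. Thus $\min_T\Psi(T,W)=\mathcal B(W)$. Since $\|U-TV\|_2\le\|B-TAB\|$ when $\|W\|_2\le1$, we get $\mathcal B(W)\le P$.

For the converse, comparison with $T=0$ shows that all these minimizers lie in the weakly compact ball $\varepsilon\|T\|_2\le\|B\|$. The function $\Psi$ is convex and weakly lower semicontinuous in $T$. For the block operator $W=(\sqrt t\,W_1,\sqrt{1-t}\,W_2)$ we have

$$\Psi(T,W)=t\Psi(T,W_1)+(1-t)\Psi(T,W_2).$$

These are the hypotheses of the minimax theorem of Fan (1953). It gives a filter $T$ such that $\Psi(T,W)\le\sup\mathcal B$ whenever $\|W\|_2\le1$.

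Take $N'=1$ and let $W$ have kernel $g\mapsto w(g^{-1})$, where $w\in H_N$ is continuous, compactly supported and of norm one. Then $U-TV$ has kernel $g\mapsto(Bw-TABw)(g^{-1})$, so

$$\|Bw-TABw\|^2+\varepsilon^2\|T\|_2^2\le\sup\mathcal B .$$

By density and Fatou's lemma this holds for every unit vector $w$, and $P\le\sup\mathcal B$. Finally, (5) follows from $(I+\varepsilon^{-2}V^*V)^{-1}\ge(1+\varepsilon^{-2}\|V\|^2)^{-1}I$. □

**Theorem 1.** *Let $A$ and $B$ be invariant and let $\varepsilon>0$. Every window satisfies $\mathcal R_0(F)\le\mathcal R(F)\le P$. Along every Følner sequence,*

$$\lim_n\mathcal R_0(F_n)=\lim_n\mathcal R(F_n)=P .$$

**Proof.** By (3), the estimator $1_FTY$ has risk $\|1_F(B-TAB)u\|^2+\varepsilon^2|F|\|T\|_2^2$. This proves the upper bound.

For the lower bound write $F=F_n$ and fix $W$ with $\|W\|_2<1$. This loses nothing in Lemma 1, since $\mathcal B(tW)\ge t^2\mathcal B(W)$ for $0<t\le1$. Use the prior $u=1_FW\zeta$, where $\zeta$ is a white noise independent of $\xi$. By (3),

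$$\mathbf E\|u\|^2=|F|\|W\|_2^2,\qquad \operatorname{Var}\|u\|^2\le2\|W\|^2|F| .$$

Hence $\mathbf P(\|u\|^2>|F|)\to0$.

We must estimate $U_n\zeta$ from $V_n\zeta+\varepsilon\xi$, where $U_n=1_FB1_FW$ and $V_n=AB1_FW$ are Hilbert–Schmidt. Put $C_n=1_FC$. Completing the square, the Gaussian Bayes risk satisfies

$$\operatorname{tr}\,U_n(I+\varepsilon^{-2}V_n^*V_n)^{-1}U_n^*\ \ge\ 2\langle U_n,C_n\rangle_{HS}-\|C_n\|_{HS}^2-\varepsilon^{-2}\|C_nV_n^*\|_{HS}^2 . \tag{6}$$

Write $\approx$ for equality up to $o(|F|^{1/2})$ in Hilbert–Schmidt norm. By (3) and dominated convergence, $1_FT\approx T1_F$ for each fixed filter $T$. Applying this to $W$, $U$ and $V$ gives

$$U_n\approx1_FU,\qquad V_n\approx1_FV,\qquad C_nV_n^*\approx1_FCV^*1_F .$$

Therefore the right side of (6) is at least $|F|(\mathcal B(W)-o(1))$.

In the definition of $\mathcal R_0(F)$ we may assume, after a projection, that $\|\hat f\|^2\le\|B\|^2|F|$. Under the prior the loss then has second moment $O(|F|^2)$. So the event $\|u\|^2>|F|$ contributes $o(|F|)$ to the Bayes risk. Thus $\liminf\mathcal R_0(F_n)\ge\mathcal B(W)$, and Lemma 1 completes the proof. □

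The constant can be attained without knowing $B$. Let $K_\alpha=(A^*A+\alpha I)^{-1}A^*$ and consider the source condition

$$\|B-K_\alpha AB\|\to0\quad\text{as }\alpha\to0 . \tag{7}$$

**Theorem 2.** *Fix $A$, $\varepsilon$ and a Følner sequence $(F_n)$. Let $\mathcal E$ be a family of invariant operators satisfying (7), separable for the operator norm. There are estimators $f_n^*$ such that, for every $B\in\mathcal E$,*

$$\sup_{f=Bu,\ \|u\|^2\le|F_n|}\frac1{|F_n|}\,\mathbf E_f\|f_n^*-1_{F_n}f\|^2\longrightarrow P(A,B,\varepsilon).$$

**Proof.** We first show that bounded filters suffice in (4). Put $D=AB$ and suppose that $TD$ is bounded. Let $E$ and $E'$ be the spectral projections of $D^*D$ and $DD^*$ on $(\eta^2,\infty)$. Since $E'=DD'$ for a bounded $D'$, the filter $TE'$ is bounded. Also $\|TE'\|_2\le\|T\|_2$ and

$$B-TE'D=(B-TD)E+B(I-E),\qquad \|B(I-E)\|\le\|B-K_\alpha D\|+\eta\|K_\alpha\| .$$

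By (7), the last bound is arbitrarily small if we choose first $\alpha$ and then $\eta$.

For bounded $T$, the expression in (4) is continuous in $B$. By the Lindelöf property of $\mathcal E$, there is one sequence of bounded filters $T_1,T_2,\dots$ over which the infimum in (4) equals $P$ for every $B\in\mathcal E$.

Let $F=F_n$, $\alpha=|F|^{-1/4}$ and $m=\lceil|F|^{1/4}\rceil$. With an auxiliary white noise $\xi'$, form the independent observations

$$Y'=Y+\varepsilon\alpha^{1/2}\xi',\qquad Y''=Y-\varepsilon\alpha^{-1/2}\xi' .$$

Let $f^*$ minimize $\|v\|^2-2\langle K_\alpha^*v,Y''\rangle$ among $v_j=1_FT_jY'$, $j\le m$. Put $\Delta(v)=\langle K_\alpha^*v,Y''\rangle-\langle v,f\rangle$. For each $j\le m$,

$$\|f^*-1_Ff\|^2-\|v_j-1_Ff\|^2\le2\Delta(f^*-v_j).$$

Divide by $\|f^*-1_Ff\|+\|v_j-1_Ff\|$, which is at least $\|f^*-v_j\|$. We obtain

$$\|f^*-1_Ff\|\le\|v_j-1_Ff\|+2\max_{i\le m}|\Delta(\omega_i)|,$$

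where $\omega_i$ is the unit vector along $v_i-v_j$, or zero if $v_i=v_j$.

Given $Y'$, each $\Delta(\omega_i)$ is Gaussian, with mean at most $\|f-K_\alpha Af\|$ in absolute value and variance at most $\varepsilon^2(1+\alpha^{-1})/(4\alpha)$. This yields the oracle inequality

$$\begin{aligned}\big(\mathbf E_f\|f^*-1_Ff\|^2\big)^{1/2}\le{}&\min_{j\le m}\Big(\|f-T_jAf\|^2+(1+\alpha)\varepsilon^2|F|\|T_j\|_2^2\Big)^{1/2}\\&+2\|f-K_\alpha Af\|+\varepsilon\sqrt{m(1+\alpha^{-1})/\alpha}.\end{aligned}$$

The last two terms are $o(|F|^{1/2})$, uniformly on each ellipsoid. Take $f_n^*=\mathbf E(f^*\mid Y)$, which does not increase the risk. The matching lower bound is Theorem 1. □

**Remark.** One may take for $\mathcal E$ all convolutions with integrable kernels that satisfy (7).

## 3. Non-amenable group $G$

The Følner condition cannot be weakened, and a single scalar problem detects it.

**Theorem 3.** *There are a problem $(A,B,\varepsilon)$ with $N=M=1$ and a strictly positive $\phi\in L^2(G)$ such that, for every window,*

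$$\mathcal R(F)\le P-\frac{\varepsilon^2}{100}\int\phi(g)^2\,\frac{|F\triangle Fg|}{|F|}\,dg . \tag{8}$$

*Consequently, $\mathcal R(F_n)\to P$ for all invariant problems if and only if $(F_n)$ is a Følner sequence, and likewise for $\mathcal R_0$. If $G$ is not amenable, the problem above has $\sup_F\mathcal R(F)<P$.*

**Proof.** Take a strictly positive symmetric $\phi_0\in L^1\cap L^2$ with $(\int\phi_0)^2\le1/2$. Let $\phi=\phi_0*\phi_0$ and $X=T_\phi=T_{\phi_0}^2$. Then $0\le X\le I/2$ and $0<\tau(X)<\infty$. Put

$$A=I,\qquad B=(I+X)^{1/2},\qquad \lambda=I-B^{-1},\qquad \varepsilon^{-2}=\tau(\lambda-\lambda^2).$$

The filter $W=\varepsilon(\lambda-\lambda^2)^{1/2}$ has $\|W\|_2=1$ and $(BW)^2=\varepsilon^2(B-I)$. Lemma 1 gives

$$P\ge\varepsilon^2\tau(\lambda)=1+\varepsilon^2\tau(h(X)),\qquad h(x)=\big(1-(1+x)^{-1/2}\big)^2 .$$

Let $X_F=1_FX1_F$, acting on $L^2(F)$, and use the estimator $(I-(I+X_F)^{-1/2})1_FY$. Its bias is $-Zu$, where $Z=(I+X_F)^{-1/2}1_FB$ satisfies $ZZ^*=I$. Hence

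$$\mathcal R(F)\le1+\varepsilon^2|F|^{-1}\operatorname{tr}h(X_F).$$

On $[0,1/2]$ we have $h''(x)=(1+x)^{-3}(2-\tfrac32\sqrt{1+x})>1/25$. Thus $h_0(x)=h(x)-x^2/50$ is convex and non-negative. Jensen's inequality in an eigenbasis of $X_F$ gives

$$\operatorname{tr}h_0(X_F)\le\operatorname{tr}\,1_Fh_0(X)1_F=|F|\,\tau(h_0(X)).$$

Moreover,

$$|F|\tau(X^2)-\operatorname{tr}X_F^2=\|1_FX1_{G\setminus F}\|_{HS}^2=\frac12\int\phi(g)^2|F\triangle Fg|\,dg .$$

Combining the last four displays proves (8).

Suppose now that $\mathcal R(F_n)\to P$. By (8), every subsequence has a further subsequence along which $|F_n\triangle F_ng|/|F_n|\to0$ for almost every $g$. The elements with this property form a subgroup, and a subgroup of full measure is $G$. Hence $(F_n)$ is a Følner sequence. The remaining assertions follow from this and Theorem 1. □

Theorem 3 concerns the constant. We now show that the spectral prediction can fail entirely. We shall use the seminorm

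$$[T_k]^2=\sup_F\frac{\|1_FT_k1_F\|_{HS}^2}{|F|}=\sup_F\int|k(g)|^2\,\frac{|F\cap Fg|}{|F|}\,dg\ \le\ \|T_k\|_2^2 .$$

It equals $\|T_k\|_2^2$ on an amenable group. On other groups it can be much smaller, because for integrable $\phi\ge0$,

$$\int\phi(g)\frac{|F\cap Fg|}{|F|}\,dg=\frac{\langle T_\phi1_F,1_F\rangle}{|F|}\le\|T_\phi\| . \tag{9}$$

For the rest of this section, $G$ is countable and $B=I$. Every invariant operator is then a filter. In the notation of (2), put

$$\int\sigma^2d\mu=\lim_{\alpha\downarrow0}\tau\big((A^*A+\alpha I)^{-1}\big).$$

**Lemma 2.** *If $\int\sigma^2d\mu=\infty$, and in particular if $A$ is not injective, then $P=1$ for every $\varepsilon>0$.*

**Proof.** The filter $T=0$ gives $P\le1$. Take $W=c^{1/2}(A^*A+\alpha I)^{-1/2}$, with $c$ such that $\|W\|_2=1$. Then $\|AW\|^2\le c$, and $c\to0$ as $\alpha\to0$. Apply (5). □

Let $A_F$ be the restriction of $A$ to signals supported by $F$, and put

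$$\kappa(F)=|F|^{-1}\operatorname{tr}(A_F^*A_F)^{-1}.$$

When $\kappa(F)<\infty$, least squares on $F$ is unbiased and has risk $\varepsilon^2\kappa(F)$ per site. Thus $\mathcal R_0(F)\le\varepsilon^2\kappa(F)$.

Suppose that $s_0>s_1>\cdots$ tends to zero and that, for each $i$, at most $\theta_i|F|$ singular values of $A_F$ are less than or equal to $s_i$. Grouping the singular values gives

$$\kappa(F)\le Ns_0^{-2}+\sum_{i\ge0}\theta_i\,s_{i+1}^{-2}. \tag{10}$$

Indeed, if the series converges then $\theta_i\to0$, so no singular value vanishes.

**Theorem 4.** *Let $G$ be countable and non-amenable, and let $0<\delta\le1/2$.*

*(a) There is an invariant orthogonal projection $A$ on $H_1$ such that $\tau(A)\le\delta$ and $\sup_F\kappa(F)<\infty$.*

*(b) There is a convolution $A:H_N\to H_M$ with finitely supported kernel and $M\le\delta N$, which preserves the norm of signals supported at one site and satisfies $\sup_F\kappa(F)\le(1-\delta)^{-2}N$.*

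*In both cases $P=1$ for every $\varepsilon>0$, whereas $\sup_F\mathcal R_0(F)=O(\varepsilon^2)$.*

For comparison, the identity has $\tau(I)=N$ and $\kappa(F)=N$. So the operator in (b) is almost as informative as direct observation, with a fraction $\delta$ of the channels.

Both proofs use the criterion of Kesten (1959): on a countable non-amenable group, the uniform distribution $\pi$ on some finite set has $\|T_\pi\|<1$. Convolution powers of $\pi$ make this norm arbitrarily small.

**Proof of (a).** We work over $\mathbb C$ until the last step, and $c_1,c_2,\dots$ denote absolute constants. Let $\varrho_sf(x)=f(xs)$ and fix $0<t<1$.

*Step 1: averaging a small projection.* The von Neumann algebra of invariant operators on $\ell^2(G)$ has a non-zero type I summand only if $G$ has a finite index subgroup with finite commutator subgroup (Kaniuth, 1969). Such a group is amenable, so our algebra is of type II$_1$. It therefore contains a projection $E=T_k$ with centre-valued trace $tI$ (Kadison and Ringrose, 1986, Section 8.4).

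The element of least norm in the $\|\cdot\|_2$-closed convex hull of $\{\varrho_s^*E\varrho_s:s\in G\}$ is fixed by all conjugations. It is thus central, and equals $tI$ because the centre-valued trace is constant on this hull. Hence some finitely supported probability $\pi$ satisfies

$$\Big\|\sum_s\pi(s)\varrho_s^*E\varrho_s-tI\Big\|_2\le t^3 . \tag{11}$$

Convolving $\pi$ on the right with another probability preserves (11). By Kesten's criterion we may therefore also assume that $\|T_\pi\|\le\eta:=t^6$.

*Step 2: an operator of small rank which is nearly scalar on every window.* With independent uniform signs $\epsilon_s$, put

$$X=\sum_s\epsilon_s\,\pi(s)^{1/2}\varrho_s,\qquad Q=X^*EX=\sum_s\pi(s)\varrho_s^*E\varrho_s+T_z,$$

where

$$z(g)=\sum_{s\ne s'}\epsilon_s\epsilon_{s'}\sqrt{\pi(s)\pi(s')}\;k(sgs'^{-1}).$$

Let $\phi(g)=\sum_{s,s'}\pi(s)\pi(s')|k(sgs'^{-1})|^2$. Then $\sum_g\phi(g)=\tau(E)\le1$. Also $T_\phi=T_\pi^*T_{|k|^2}T_\pi$, so $\|T_\phi\|\le\eta^2$.

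We have $\mathbf E|z(g)|^2\le2\phi(g)$. The fourth moment of a Rademacher polynomial of degree two is at most a constant times its squared second moment (Bonami, 1970). Thus $\mathbf E|z(g)|^4\le c_1\phi(g)^2$. The function $z$ vanishes where $\phi$ does, and elsewhere

$$|z|^2\le\eta^{-1}\phi+\eta\,|z|^4/\phi .$$

Using (9) for the first term, we get $[T_z]^2\le\eta+\eta\sum_g|z(g)|^4/\phi(g)$. Therefore $\mathbf E[T_z]^2\le(1+c_1)t^6$.

Next, $0\le Q\le X^*X$ and $\tau(\varrho_g)\in\{0,1\}$. Expanding the power gives

$$\mathbf E\,\tau(Q^8)\le\mathbf E\,\tau\big((X^*X)^8\big)\le\mathbf E\Big(\sum_s\epsilon_s\pi(s)^{1/2}\Big)^{16}\le c_2 .$$

The operator $Q'=(Q-t^{-1}I)_+$ satisfies $\|Q'\|_2^2\le t^6\tau(Q^8)$. Together with (11), these bounds allow us to fix the signs so that

$$[tI-Q+Q']^2\le c_3t^6 . \tag{12}$$

Let $\Pi_t$ be the support projection of $Q$. The polar decomposition of $EX$ gives $\tau(\Pi_t)\le\tau(E)=t$. By construction, $Q-Q'\le t^{-1}\Pi_t$.

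*Step 3: combining the scales.* Take $t=2^{-i}$ for all $i\ge i_0$. Let $A$ project onto the closed span of the ranges of the $\Pi_t$ and of their complex conjugates. Then $A$ is real and invariant, and $\tau(A)\le2\sum_{i\ge i_0}2^{-i}\le\delta$ for large $i_0$.

Suppose that $f$ is supported by $F$ and $\|Af\|^2\le t^2\|f\|^2/2$. Since $\Pi_t\le A$,

$$\langle(tI-Q+Q')f,f\rangle\ge t\|f\|^2-t^{-1}\|Af\|^2\ge\tfrac t2\|f\|^2 .$$

By (12), a subspace of such signals has dimension at most $4c_3t^4|F|$. So at most $4c_3t^4|F|$ singular values of $A_F$ are less than or equal to $t/\sqrt2$. The series in (10) is bounded by a constant times $\sum_i4^{-i}$, which proves (a). □

The proof of (b) adapts Bartholdi's use of outputs reached by only one site of the support. We combine it with a peeling argument, as for expander codes (Sipser and Spielman, 1996).

**Proof of (b).** *Step 1: a code resistant to erasures.* There are $c>0$ and $m_0$, depending on $\delta$, with the following property. For $m\ge m_0$ and $N=\lfloor cm\rfloor$, some isometry $\Phi:\mathbb R^N\to\mathbb R^m$ satisfies

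$$\|1_I\Phi\|^2\le\delta\quad\text{for every set }I\text{ of at most }cm\text{ coordinates}. \tag{13}$$

Indeed, let $\Gamma$ be a standard Gaussian $m\times N$ matrix. Its least singular value is below $\sqrt m-\sqrt N-t$ with probability at most $e^{-t^2/2}$. For $|I|=N$, the event $\|1_I\Gamma\|>2\sqrt N+t$ obeys the same bound (Davidson and Szarek, 2001, Theorem II.13). There are at most $(e/c)^{cm}$ such sets. Take $t=\sqrt{\delta m}/4$ and $c\le\delta/64$ with $c\log(e/c)<\delta/32$. For large $m$, the matrix $\Phi=\Gamma(\Gamma^*\Gamma)^{-1/2}$ then satisfies (13) with positive probability.

*Step 2: the operator.* Fix an integer $k\ge\max(m_0,2/(c\delta))$ and put $K=1+\sqrt{2k}$. Choose $\eta>0$ so small that $k\eta\le1$ and that $\theta:=2k\eta^2/c$ satisfies $K^2\theta\le\delta$.

Take a finite list of elements of $G$, with repetitions allowed, whose empirical distribution $\pi$ has $\|T_\pi\|\le\eta$. Let $\mathcal S$ index the $k$-tuples $s=(s_1,\dots,s_k)$ from this list whose entries are distinct elements of $G$. Since $\sum_g\pi(g)^2\le\eta^2$, these make up at least half of all $k$-tuples.

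Put $M=|\mathcal S|$ and $m=kM$, so that $N\ge M/\delta$. Index the coordinates of $\mathbb R^m$ by pairs $(s,l)\in\mathcal S\times\{1,\dots,k\}$, and define

$$(Af)(y)_s=\sum_{l=1}^k\big(\Phi f(ys_l)\big)_{s,l}.$$

The Cauchy–Schwarz inequality gives $\|A\|\le\sqrt k$. If $f$ is supported at one site, each sum has at most one non-zero term, and $\|Af\|=\|f\|$.

*Step 3: peeling.* Let $F$ be finite. Say that $(s,l)$ is *blocked* at $x\in F$ if $xs_l^{-1}s_{l'}\in F$ for some $l'\ne l$. The proportions of blocked pairs, summed over $x\in F$, total at most

$$2k\sum_{x\in F}\sum_{g,g'}\pi(g)\pi(g')1_F(xg^{-1}g')=2k\|T_\pi1_F\|^2\le2k\eta^2|F| .$$

Hence the set $F'$ of sites with more than $cm$ blocked pairs satisfies $|F'|\le\theta|F|$.

Let $f$ be supported by $F$. If $(s,l)$ is not blocked at $x$, then $(Af)(xs_l^{-1})_s=(\Phi f(x))_{s,l}$. Distinct unblocked triples $(x,s,l)$ give distinct outputs. By (13),

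$$\|Af\|^2\ge(1-\delta)\|1_{F\setminus F'}f\|^2 . \tag{14}$$

Set $F_0=F$, $F_{j+1}=F_j'$ and $f_j=1_{F_j}f$. The sets $F_j$ are eventually empty. Applying (14) to $f_j$ gives

$$\|Af_{j+1}\|\le\|Af_j\|+\sqrt k\,\|f_j-f_{j+1}\|\le K\|Af_j\|,$$

and therefore $\|f_j-f_{j+1}\|^2\le(1-\delta)^{-1}K^{2j}\|Af\|^2$.

Thus $A_F$ is injective. The rows of its pseudo-inverse indexed by $F_j\setminus F_{j+1}$ form an operator of rank at most $N\theta^j|F|$ and squared norm at most $(1-\delta)^{-1}K^{2j}$. Summing squared Hilbert–Schmidt norms,

$$\kappa(F)\le\frac N{1-\delta}\sum_{j\ge0}(K^2\theta)^j\le\frac N{(1-\delta)^2}.$$

Finally, the projection onto $\ker A$ has trace at least $1-\delta$ in (a) and at least $N-M$ in (b). Lemma 2 gives $P=1$ in both cases. □

**Corollary.** *For a countably infinite group $G$, the following are equivalent.*

1. *$G$ is amenable.*
2. *$\sup_F\mathcal R_0(F)=P$ for every invariant problem.*
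3. *Every invariant $A$ on $H_1$ such that, with $B=I$, $\sup_F\mathcal R_0(F)\to0$ as $\varepsilon\to0$, is injective.*

**Proof.** The implications $1\Rightarrow2\Rightarrow3\Rightarrow1$ follow from Theorem 1, Lemma 2 and Theorem 4(a), respectively. □

## 4. Examples

**Example 1.** *Euclidean space.* Let $G=\mathbb R^d$ and $Af=r*f$, where $r\in L^1$ has Fourier transform $\tilde r$. Let $B$ be the Fourier multiplier $1/a$, where $a(s)=L^{-1/2}(1+|s|^2)^{\beta/2}$ and $\beta,L>0$. This describes a Sobolev ball.

If $\|(1-\lambda)/a\|_\infty\le c$, the least possible value of $|\lambda|$ is $(1-ca)_+$. Hence

$$P=\inf_{c\ge0}\Big\{c^2+\frac{\varepsilon^2}{(2\pi)^d}\int_{ca(s)<1}\frac{(1-ca(s))^2}{|\tilde r(s)|^2}\,ds\Big\}.$$

By Theorem 1, this is the limiting minimax risk per unit volume on growing balls. If $\tilde r$ has no zeros, (7) holds and Theorem 2 attains $P$ for all $(\beta,L)$ at once. Severely ill-posed kernels, such as the Gaussian one, are included.

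If instead $1/\tilde r$ is not square integrable near some $s_0$, then $P\ge a(s_0)^{-2}$ for all $\varepsilon$. This is the case when $r$ is uniform on a ball, and estimation is then not consistent uniformly over windows.

**Example 2.** *Regular trees.* Let the Cayley graph of $G$ be the tree of degree $q+1$, with $q\ge2$, and let $B=I$. Let $J$ be the adjacency operator divided by $2\sqrt q$. The isotropic convolutions are the operators $A=b(J)$, where $b$ is a bounded real function on $[-1,1]$.

Let $2\gamma$ be the Lebesgue measure of $\{b\ne0\}$, so that $A$ is injective exactly when $\gamma=1$. Put $d\nu=\frac2\pi\sqrt{1-t^2}\,dt$, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Fix an end of the tree, so that each vertex has one parent and $q$ children. Let $D_j(x)$ be the set of descendants of $x$ after $j$ generations, and put $F_n=\bigcup_{j\le n}D_j(o)$ for a fixed vertex $o$.

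**Theorem 5.** *(a) If $\gamma>1/\cosh^{2}(\frac18\log q)$, and in particular if $A$ is injective, then $\sup_F\kappa(F)<\infty$.*

*(b) Let $\gamma>0$ and let $p_j$ be the orthonormal polynomials of the measure $b^2d\nu$. Then*

$$\lim_n\kappa(F_n)=\Big(1-\frac1q\Big)\sum_{j\ge0}q^{-j}\|p_j\|_\nu^2 .$$

*The limit is finite if $\gamma>\gamma_q:=1/\cosh^{2}(\frac14\log q)$. It is infinite for the ideal low-pass filter $b=1_{[1-2\gamma,1]}$ if $\gamma<\gamma_q$.*

**Proof.** We use the standard decomposition of the tree into half-lines (see, for example, Aizenman and Warzel, 2006). For each vertex $v$, let $a$ run over an orthonormal basis of the zero-sum vectors on the children of $v$. The Haar functions

$$e_{v,a,j}=q^{-j/2}\sum_{x\text{ child of }v}a(x)1_{D_j(x)},\qquad j\ge0,$$

form an orthonormal basis of $H_1$. They satisfy $2Je_{v,a,j}=e_{v,a,j+1}+e_{v,a,j-1}$, with $e_{v,a,-1}=0$. For fixed $(v,a)$, identify $e_{v,a,j}$ with the Chebyshev polynomial $U_j\in L^2(\nu)$. On this block $A$ is multiplication by $b$. Moreover, for every vertex $x$,

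$$\sum_{v,a}e_{v,a,j}(x)^2=(1-1/q)q^{-j}. \tag{15}$$

Choose $z>0$ with $1/\cosh^2z<\gamma$. By Chebyshev's inequality, there is a constant $c_1$ such that every polynomial $p$ satisfies $|p|\le c_1\|bp\|_\nu$ on a set of Lebesgue measure $2/\cosh^2z$. The Remez inequality (Borwein and Erdélyi, 1995, Theorem 5.1.1) states that a polynomial of degree at most $\ell$, bounded by one on such a set, is bounded by $\cosh(2z\ell)$ on $[-1,1]$. Hence

$$\|p\|_\nu\le c_1e^{2z\ell}\|bp\|_\nu,\qquad\deg p\le\ell . \tag{16}$$

(a) We may take $e^{8z}<q$. Let $\Pi_\ell$ project onto the basis vectors with $j\ge\ell$. Applying (16) to $(I-\Pi_\ell)f$ on each block gives

$$\|f\|\le c_2e^{2z\ell}\big(\|Af\|+\|\Pi_\ell f\|\big).$$

Put $s_\ell=e^{-2z\ell}/(2c_2)$. If $\|Af\|\le s_\ell\|f\|$, then $\|\Pi_\ell f\|\ge s_\ell\|f\|$. By (15), $\|\Pi_\ell1_F\|_{HS}^2=q^{-\ell}|F|$. So at most $s_\ell^{-2}q^{-\ell}|F|$ singular values of $A_F$ are less than or equal to $s_\ell$. The series in (10) is a constant times $\sum_\ell(e^{8z}/q)^\ell$, which is finite.

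(b) The operator $A_{F_n}^*A_{F_n}$ is block diagonal. For $1\le h\le n$, it has $(q-1)q^{n-h}$ blocks equal to the Gram matrix of $U_0,\dots,U_{h-1}$ in $L^2(b^2\nu)$. The inverse of this matrix has trace $\sum_{j<h}\|p_j\|_\nu^2$. These blocks contribute

$$\sum_{j<n}(q^{n-j}-1)\|p_j\|_\nu^2 .$$

The remaining block consists of the functions $f=\sum_{j\le n}c_jq^{-j/2}1_{D_j(o)}$. Projecting onto the blocks attached to the parent of $o$ gives

$$\|Af\|^2\ge(1-1/q)\Big\|b\sum_jc_jU_j\Big\|_\nu^2 .$$

Its contribution is thus at most $2\sum_{j\le n}\|p_j\|_\nu^2$, which is $o(q^n)$ when the series in (b) converges. Since $q^n/|F_n|\to1-1/q$, the formula follows by monotone convergence.

If $\gamma>\gamma_q$, we may take $e^{4z}<q$ in (16), and the series converges. For the low-pass filter, write $\gamma=1/\cosh^2z_0$, so that $e^{4z_0}>q$. The Chebyshev polynomial of the first kind of degree $\ell$, rescaled to $[1-2\gamma,1]$, is bounded by one on that interval. For any $z<z_0$, its modulus is at least $e^{2z\ell}/2$ on a fixed neighbourhood of $-1$. Thus $\sum_{j\le\ell}\|p_j\|_\nu^2\ge c\,e^{4z\ell}$ for some $c>0$, and the series diverges. □

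For instance, averaging over neighbours corresponds to $b(t)$ proportional to $t$. By (15), the Plancherel measure is at least $(1-1/q)\nu$, so $\int\sigma^2d\mu=\infty$ and $P=1$. On $\mathbb Z$ the same averaging also has $P=1$, and by Theorem 1 this is the true limiting risk on long intervals. On the tree the true risk is $O(\varepsilon^2)$. We do not know the best threshold for $\gamma$ in (a).

**Example 3.** *The hyperbolic plane.* Let $G=PSL_2(\mathbb R)$. An isotropic kernel $k$ is a function of the hyperbolic distance $\rho$. Its spherical transform is $\tilde k(t)=2\pi\int_0^\infty k(\rho)\varphi_t(\rho)\sinh\rho\,d\rho$, where

$$\varphi_t(\rho)=\frac1{2\pi}\int_0^{2\pi}(\cosh\rho+\sinh\rho\cos\vartheta)^{-1/2+it}\,d\vartheta .$$

We use the following facts (Helgason, 1984). The transform turns convolution into multiplication, and $\|T_k\|=\|\tilde k\|_\infty$. The Plancherel measure is $d\mu=(2\pi)^{-1}t\tanh(\pi t)\,dt$ on $t>0$, and $k=\int\tilde k\,\varphi_t\,d\mu$. For real $t$,

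$$|\partial_t^j\varphi_t(\rho)|\le\rho^j\varphi_0(\rho),\qquad \varphi_0(\rho)\le c(1+\rho)e^{-\rho/2}. \tag{17}$$

Finally, the transform of an integrable kernel is holomorphic for $|\operatorname{Im}t|<1/2$.

**Theorem 6.** *Let $A$ have a non-zero integrable isotropic kernel, with transform $b$. Let $B$ have the Sobolev multiplier $w(t)=(1+t^2)^{-\beta/2}$, with $\beta>0$. Then $\sup_F\mathcal R_0(F)\to0$ as $\varepsilon\to0$. However, if $b(t_0)=0$ for some $t_0>0$, then $P\ge w(t_0)^2$ for every $\varepsilon$.*

**Proof.** For the second assertion, apply (5) to the multiplier $\mu(I)^{-1/2}1_I$, where the interval $I$ shrinks to $t_0$. Then $\|ABW\|^2=O(|I|)$ and $\|BW\|_2\to w(t_0)$.

For the first, fix $\eta>0$. Constants below may depend on $\eta$, but not on $F$, $i$ or $\varepsilon$. Choose an even, smooth, compactly supported $\chi$ with $\|(1-\chi)w\|_\infty\le\eta$. By analyticity, $b$ has finitely many zeros $t_j$ in the support of $\chi$, of orders at most some $m$.

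Let $\psi$ be even, smooth, compactly supported and equal to one near zero, with vanishing moments of orders $0,\dots,m+1$. Put $\psi_i(t)=\sum_j\psi(2^i(t-t_j))$ for $i\ge i_0$, where $i_0\ge1$ is large enough for the summands to have disjoint supports. Let $T_i$ and $Z_i$ have multipliers $\chi(1-\psi_i)/b$ and $\chi w\psi_i$. Then $\|T_i\|\le c2^{im}$, and $T_iAB+Z_i$ has multiplier $\chi w$ for every $i$.

By the inversion formula, Taylor's formula and (17), the kernel $z_i$ of $Z_i$ satisfies

$$|z_i(\rho)|\le c\,2^{-i(m+2)}(1+\rho)^{m+2}\varphi_0(\rho).$$

The function $\varphi_0^3\sinh\rho$ decays exponentially. Hence (9) gives

$$[Z_i]^2\le\|T_{z_i^2}\|\le2\pi\int_0^\infty z_i^2\,\varphi_0\sinh\rho\,d\rho\le c\,4^{-i(m+2)} .$$

In $L^2(F)$, let $E_i$ project onto the span, over all $l\ge i$, of the left singular vectors of $1_FZ_l1_F$ with singular value larger than $\eta2^{-l}$. These projections decrease, and $\operatorname{rank}E_i\le c\,4^{-i(m+1)}|F|$. In particular, they eventually vanish. Put $E_{i_0-1}=I$ and

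$$\hat f=\sum_{i\ge i_0}(E_{i-1}-E_i)1_FT_iY .$$

The operator $(E_{i-1}-E_i)1_FZ_i1_F$ has norm at most $\eta2^{-i}$. For $u$ supported by $F$, the bias therefore has norm at most $\eta\|u\|+\sum_i\eta2^{-i}\|u\|\le2\eta|F|^{1/2}$. The summands of $\hat f$ are orthogonal, so its variance is at most

$$\varepsilon^2\Big(|F|\|T_{i_0}\|_2^2+\sum_{i>i_0}\operatorname{rank}(E_{i-1})\|T_i\|^2\Big)\le c\,\varepsilon^2|F| .$$

Thus $\sup_F\mathcal R_0(F)\le4\eta^2+c\varepsilon^2$. Let $\varepsilon\to0$ and then $\eta\to0$. □

In particular, for the risk $\mathcal R_0$ on Sobolev balls, averaging over a disc can be inverted consistently and uniformly over windows on the hyperbolic plane. By Example 1, this is impossible on the Euclidean plane.
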